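\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Disc}{\mathrm{Disc}}
\newcommand{\Ent}{\mathsf{Ent}}
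\newcommand{\MI}{\mathsf{I}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{The Exact Price of an Adversary in Bandits\\ and the Limits of Best of Both Worlds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Best-of-both-worlds bandit algorithms are usually designed for problems whose minimax regret has the same exponent in the stochastic and adversarial regimes. We ask how far apart the two regimes can be, and whether one algorithm can always be optimal in both. We study arbitrary convex classes of losses, and our reductions have no dependence on the dimension or the number of actions. We show that stochastic regret $\tO(T^\alpha)$, for $\alpha\in[\frac12,1)$, implies adversarial regret $\tO(T^{2\alpha/(1+\alpha)})$. This exponent is optimal, even for oblivious adversaries. In particular, $\sqrt T$ becomes $T^{2/3}$. Against an oblivious adversary, this rate can be added to any such stochastic algorithm while keeping its regret on every stochastic instance up to polylogarithmic factors. Against an adaptive adversary, best of both worlds is impossible in general, and we determine the optimal trade-off. For $\alpha=\frac12$, stochastic regret $T^s$ costs adversarial regret $T^{1-s/2}$, for every $s\in[\frac12,\frac23]$.
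\end{abstract}

\section{Introduction}

A bandit algorithm has a \emph{best-of-both-worlds} guarantee if it performs well on i.i.d.\ losses and on adversarial losses without being told which it faces \citep{bs12}. Such algorithms are known for multi-armed bandits \citep{ac16,zs21}, linear bandits \citep{lee21,it23} and many other problems. \citet{dwz23} derived many such guarantees from one reduction, which starts from a suitably stable adversarial algorithm. Their stochastic bound is inherited from the adversarial one. An adversarial rate $T^\beta$ yields $\log(T)/\Delta^{\beta/(1-\beta)}$ when the best action is unique and leads by $\Delta$. As they observe, this can be far from the best stochastic guarantee. In the worst case over $\Delta$, it is no better than $T^\beta$.

Two general questions lie behind this line of work. How much harder than the stochastic regime can the adversarial regime be? Can one always have the best guarantee of each regime at once? The natural setting for both is a \emph{convex} class of losses, since an adversary can always play mixtures. In the familiar convex classes, including linear and convex losses in a fixed dimension, the two minimax exponents agree \citep{bck12,bjlr26}.

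We make the following contributions (see Table~\ref{tab:summary}). 1)~We give a reduction from the adversarial to the stochastic regime that works for every convex class and turns $T^\alpha$ into $T^{2\alpha/(1+\alpha)}$. 2)~We show that this exponent is optimal for every $\alpha\in[\frac12,1)$. To our knowledge, this gives the first convex class whose two minimax exponents differ under ordinary noisy bandit feedback. 3)~For oblivious adversaries, we give a second reduction that attains this exponent while preserving the instance-dependent regret of the stochastic algorithm up to polylogarithmic factors. It requires no stability, optimism, gap or unique best action. 4)~For adaptive adversaries, we show that the two minimax rates can be incompatible, and we give matching upper and lower bounds on the trade-off.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|c|c|c|c|c|c|}
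\hline
Adversary & Stochastic & Adversarial & $\alpha=\frac12$ & Upper bound & Lower bound\\ \hline
Either & no requirement & $T^{\frac{2\alpha}{1+\alpha}}$ & $T^{2/3}$ & Theorem~\ref{thm:first} & Theorem~\ref{thm:lower}(b)\\ \hline
Oblivious & $\max_{n\le T}R_n(f)$ & $T^{\frac{2\alpha}{1+\alpha}}$ & $T^{2/3}$ & Corollary~\ref{cor:obl} & Theorem~\ref{thm:lower}(b)\\ \hline
Adaptive & $T^s$, $\alpha\le s\le\frac{2\alpha}{1+\alpha}$ & $T^{1-\frac{s(1-\alpha)}{2\alpha}}$ & $T^{1-s/2}$ & Theorem~\ref{thm:trade} & Theorem~\ref{thm:lower}(c)\\ \hline
\end{tabular}
\caption{Guarantees, up to polylogarithmic factors, obtained from a stochastic algorithm whose $n$-round regret is $R_n(f)=\tO(n^\alpha)$ on every instance $f$ of a convex class. For each $\alpha$, a single class gives all the lower bounds.}
\label{tab:summary}
\end{table}

\section{Related Work}

The closest work concerns the Decision-Estimation Coefficient (DEC). \citet{frss22} bound adversarial regret in terms of the DEC of the convex hull and the logarithm of the number of actions. Their lower bounds use i.i.d.\ adversaries. \citet{chen24} introduce the fractional covering number. Under regularity conditions, they place the stochastic sample complexity of a convex class between the maximum and the product of a DEC term and a covering term; see also \citet{cr25} for changing environments. This route can square the sample complexity, which corresponds to $T^{3/4}$ when $\alpha=\frac12$. Our first reduction uses the same framework, and bounds both terms by the stochastic \emph{regret}. \citet{hw25,hw26} characterize qualitative learnability in the two regimes, and show that it is the same for oblivious and adaptive adversaries. Our results concern the rates.

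Testing for stationarity and switching to an adversarial algorithm goes back to \citet{bs12}. \citet{lee21} use this approach to obtain near instance-optimality in linear bandits, through explicit estimates of the loss vector. \citet{wl21} detect non-stationarity with a black-box algorithm that must output optimistic estimates. Our second reduction uses only the actions of the base algorithm.

\citet{ac16} show that logarithmic stochastic regret is incompatible with $\tO(\sqrt T)$ \emph{expected realized} regret against adaptive adversaries. Our impossibility result holds already for pseudo-regret and has a polynomial gap in both regimes. Polynomial trade-offs are known when one favors an action or a subclass \citep{lat15,mz21}. Here the class and the comparators are the same in both regimes.

\section{Preliminaries}

A problem consists of a finite or countable action set $\cX$ and a nonempty convex class $\cF\subseteq[0,1]^{\cX}$. The horizon $T\ge3$ is known. In round $t$, the environment chooses $f_t\in\cF$, and the learner chooses $A_t\in\cX$ and observes $y_t\sim\Ber(f_t(A_t))$. Losses in $[0,1]$ can be turned into such bits by randomized rounding. By regret we always mean the pseudo-regret
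\[
\sup_{x\in\cX}\ \E\Big[\sum_{t=1}^T \big(f_t(A_t)-f_t(x)\big)\Big].
\]
In the \emph{stochastic} regime, $f_t=f$ for all $t$. An \emph{oblivious} adversary fixes $f_1,\dots,f_T$ in advance. An \emph{adaptive} adversary chooses $f_t$ as a function of $(A_s,y_s)_{s<t}$. Upper bounds extend to randomized adversaries by conditioning on their randomness.

We write $f^\star=\inf_x f(x)$, and $f_J=\frac1{|J|}\sum_{t\in J}f_t\in\cF$ for an interval $J$ of rounds. For $u,v\in[0,1]$, let $\phi(u)=(\sqrt u,\sqrt{1-u})$, and let $h(u,v)=\|\phi(u)-\phi(v)\|_2$ be the Hellinger distance. The notations $O$ and $\Omega$ hide universal constants, and a tilde also hides powers of $\log T$.

\begin{definition}[$(C,\alpha)$-stochastic algorithm]\label{def:sto}
Let $C\ge1$ and $\alpha\in[\frac12,1)$. Let $\cS_n$ be an $n$-round algorithm with regret $R_n(f)$ on the stochastic instance $f$. The family $\cS=(\cS_n)_{n\le T}$ is a $(C,\alpha)$-stochastic algorithm if
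\[
R_n(f)\le r_n:=Cn^\alpha\qquad\text{for all $f\in\cF$ and $n\le T$.}
\]
\end{definition}

The constant $C$ may depend on $T$ and so can absorb logarithms. We set
\[
\eps_n=\frac{r_n}{n}\ge\frac1{\sqrt n},\qquad \beta=\frac{2\alpha}{1+\alpha}.
\]
We view $\cS_n$ as a deterministic function of a random seed and the feedback bits. For a fixed seed it can play fewer than $2^n$ distinct actions. Some finite set contains all of them with probability at least $\frac12$, and conditioning the seed on this event at most doubles every $R_n(f)$. In Sections~\ref{sec:first} and~\ref{sec:trade} we therefore assume that all $\cS_n$ play in a finite set $\cX_0$.

\section{Main Techniques}

\subsection{First reduction:~~Adversarial $\rightarrow$ Stochastic}\label{sec:first}

Fix a power of two $n\in[2,T]$. Let $p_n^f$ be the law of the action that $\cS_n$ plays on $f$ in a uniformly random step, so that $\inner{p_n^f,f}\le f^\star+\eps_n$. We extract a prior and an update rule from $\cS$.

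\begin{lemma}\label{lem:prior}
There is a distribution $q_1$ with full support on $\cX_0$ such that $\KL(p_n^f\,\|\,q_1)\le5r_n\log n$ for every $f\in\cF$.
\end{lemma}

\begin{lemma}\label{lem:step}
There is $\gamma=O(r_n\log n)$ with the following property. For every distribution $q$ with full support on $\cX_0$, there are a distribution $p$ and full-support distributions $q'(\cdot\mid a,y)$ on $\cX_0$ such that, for all $x\in\cX_0$ and $f\in\cF$,
\[
\inner{p,f}-f(x)\le124\,\eps_n+\gamma\,\E_{a\sim p,\;y\sim\Ber(f(a))}\Big[\log\frac{q'(x\mid a,y)}{q(x)}\Big].
\]
\end{lemma}

\begin{algorithm}[t]
\caption{Adversarial regret via a stochastic algorithm}\label{alg:first}
\textbf{Input}: $\cF$, $\cS$, $n$. Take $q_1$ from Lemma~\ref{lem:prior}.\\
\textbf{For} $t=1,2,\dots$: apply Lemma~\ref{lem:step} to $q_t$ to obtain $(p_t,q_t')$. Play $A_t\sim p_t$, observe $y_t$, and set $q_{t+1}=q_t'(\cdot\mid A_t,y_t)$.
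\end{algorithm}

\begin{theorem}\label{thm:first}
If $\cS$ is a $(C,\alpha)$-stochastic algorithm, then Algorithm~\ref{alg:first} has regret $O(T\eps_n+r_n^2\log^2n)$ against every adaptive adversary, at every horizon up to $T$. For a suitable $n$, its regret is
\[
O\big(C^{\frac{2}{1+\alpha}}\,T^{\frac{2\alpha}{1+\alpha}}\log^2T\big).
\]
\end{theorem}

The proofs are in Appendix~\ref{app:first}.

\paragraph{Ideas of the first reduction}
Algorithm~\ref{alg:first} is a form of exploration by optimization \citep{ls20,lg21,frss22}, with a posterior-type update as in \citet{xz23}. Its regret is $T\eps_n$ plus a product: the regret paid per unit of information, times the information needed to locate a good action. We bound the first factor by exploring as $\cS$ would on a reference instance, an idea from DEC lower bounds \citep{fgh23}. For the second factor, counting transcripts gives $n$ bits. But an algorithm with small regret mostly plays actions whose loss is close to $f^\star$. Its feedback is therefore close to i.i.d.\ $\Ber(f^\star)$, and carries only $\tO(r_n)$ bits about $f$. This observation gives the optimal exponent.

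\subsection{Second reduction:~~Best of Both Worlds $\rightarrow$ Stochastic and Adversarial}\label{sec:second}

Algorithm~\ref{alg:first} discards the stochastic guarantee it started from. We now recover that guarantee when the adversary is oblivious. The plan is to follow $\cS_T$, and to use short auxiliary runs of $\cS$ to certify lower bounds on the loss of the best action.

Let $\lambda$ be the least power of two above $c_\star\log T$, where $c_\star$ is a sufficiently large universal constant. For the next definition, put $f_t=f_T$ for $t>T$.

\begin{definition}[Delayed run]\label{def:run}
Let $B\ge\lambda^7$ be a power of two with $B^3\le T$. Put $n=B^2/\lambda^9$ and $\cW=\{B,2B,4B,\dots,B^2\}$. Draw independent delays $W_1,\dots,W_n$, with $\PP(W_i=W)=\frac{B}{4W}$ for $W\in\cW$ and $W_i=0$ otherwise. Starting from a fixed round $s_1$, let $s_{i+1}=s_i+B+W_i$. In step $i$ of the run, $\cS_n$ proposes an action $a_i$ and receives a bit
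\[
o_i\sim\Ber\big(f_{[s_i,s_i+B)}(a_i)\big).
\]
The \emph{output} of the run is $\bar o=\frac1n\sum_io_i$. The \emph{windows} of step $i$ are $[s_i,s_i+W)$ and $[s_i+W,s_i+2W)$ for $W\in\cW$. The \emph{discrepancy} of the run from $g\in\cF$ is
\[
\Disc(g)=\sum_{i=1}^n\ \sum_{\text{windows $J$ of step $i$}}d_{i,J}\,\ind\Big\{d_{i,J}>\frac{16\lambda^3}{|J|}\Big\},\qquad d_{i,J}=h^2\big(f_J(a_i),g(a_i)\big).
\]
\end{definition}

The discrepancy counts only those deviations that are large enough to be measured within their window. The next lemma shows that the remaining deviations are harmless.

\begin{lemma}\label{lem:run}
For every fixed sequence $(f_t)$ and every $g\in\cF$, a delayed run satisfies
\[
\PP\big(\Disc(g)\le\lambda^{-2}\ \text{ and }\ \bar o>g^\star+120\eps_n\big)\le\tfrac14.
\]
\end{lemma}

Algorithm~\ref{alg:second} implements delayed runs and checks their discrepancy by means of requests. A \emph{request} $(a,J,\theta)$ is active during the interval $J$. In each round of $J$ it is \emph{served} with probability $\theta$, meaning that the learner plays $a$ on its behalf. Suppose that it collects $N_1$ ones and $N_0$ zeros during a prefix $J'$ of $J$. Its \emph{estimate} of $\phi(f_{J'}(a))$ is then $(\sqrt{N_1},\sqrt{N_0})/\sqrt{\theta|J'|}$.

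Define $j_0$ by $2^{j_0}=\lambda^7$, and let $t_0=8^{j_0+2}$. For $t\ge t_0$, define $j(t)$ by $8^{j(t)+2}\le t<8^{j(t)+3}$. We partition $(8^{j_0+1},t]$ into the intervals
\[
I_j(t)=(8^{j+1},8^{j+2}]\quad\text{for }j_0\le j<j(t),\qquad I_{j(t)}(t)=(8^{j(t)+1},t].
\]

\begin{algorithm}[t]
\caption{BOBW via audited runs}\label{alg:second}
\textbf{Input}: $\cS$, and an adversarial algorithm $\cA$ with regret bound $U$.

\smallskip
\textbf{Schedule}: An \emph{epoch} is an integer $j\ge j_0$ with $8^{j+2}\le T$. For each epoch, split $(8^j,2\cdot8^j]$ into $\lambda$ equal slots. Start a run with $B=2^j$ and a fresh seed at the beginning of each slot. Step $i$ of a run issues the following requests.
\begin{itemize}
\item A \emph{sampling request} $(a_i,[s_i,s_i+B),\lambda/B)$. The bit $o_i$ is the feedback of a uniformly chosen round among those served, or $0$ if there is none.
\item For each window $J$ and each power of two $1\le k\le|J|/\lambda^3$, independently with probability $\min\{1,\lambda^3/k\}$, an \emph{audit of precision $k$}. It consists of a near request $(a_i,J,2\lambda k/|J|)$ and a far request $(a_i,(8^{j+1},8^{j+3}],2\lambda k/8^j)$.
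\end{itemize}
Draw all delays and audit coins in advance. The schedule is \emph{feasible} if all windows of each run lie in its slot and the active rates sum to at most $1$ in each round. If it is infeasible, run $\cA$ throughout. Let $\mu_j$ denote the smallest output of the runs of epoch $j$.

\smallskip
\textbf{For} $t=1,\dots,T$:
\begin{enumerate}
\item Serve at most one active request, each with probability equal to its rate. If none is served, advance the main copy of $\cS_T$ by one step.
\item If $t\ge t_0$ and one of the following holds, run $\cA$ for all remaining rounds.
\begin{itemize}
\item[(T1)] For some audit of epoch $j(t)$, with precision $k$, the near estimate over its window and the far estimate over $I_{j(t)}(t)$ are more than $2/\sqrt k$ apart.
\item[(T2)] $\sum_{s\le t}y_s>\sum_{j=j_0}^{j(t)}|I_j(t)|\,\mu_j+U+t_0+\lambda^6T^{2/3}$.
\end{itemize}
\end{enumerate}
\end{algorithm}

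\begin{theorem}\label{thm:second}
Let $\cS$ be a $(C,\alpha)$-stochastic algorithm. Suppose that, for each horizon up to $T$, $\cA$ has regret at most $U\ge1$ against oblivious adversaries. Then Algorithm~\ref{alg:second} has regret
\[
O\Big(1+\log^8(T)\max_{n\le T}R_n(f)\Big)
\]
on every stochastic instance $f\in\cF$, and regret $2U+O\big(C\,T^{\frac{1+2\alpha}{3}}\log^6T\big)$ against every oblivious adversary.
\end{theorem}

The proofs are in Appendix~\ref{app:second}. Algorithm~\ref{alg:second} runs in polynomial time given $\cS$ and $\cA$, and does not need to know $\cF$, $C$ or $\alpha$. The inequality $\frac{1+2\alpha}3\le\frac{2\alpha}{1+\alpha}$ is equivalent to $(2\alpha-1)(1-\alpha)\ge0$. Taking $\cA$ from Theorem~\ref{thm:first} therefore gives the following.

\begin{corollary}\label{cor:obl}
Every $(C,\alpha)$-stochastic algorithm can be turned into one algorithm with regret $\tO(1+\max_{n\le T}R_n(f))$ on every $f\in\cF$ and regret $\tO\big(C^{\frac2{1+\alpha}}T^{\frac{2\alpha}{1+\alpha}}\big)$ against every oblivious adversary.
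\end{corollary}

\paragraph{Ideas of the second reduction}
If a run received i.i.d.\ feedback from $g$, its output would estimate $g^\star$. We want this for $g=f_I$, the average over a \emph{future} interval $I$. The audits compare the two environments on the actions that the run has chosen. An audit of precision $k$ costs about $k$ plays and is launched with probability about $1/k$, so each action is replayed only polylogarithmically often in expectation. This allocation is the work-investment strategy of \citet{levin87}; related schedules appear in \citet{ago19} and \citet{wl21}.

The difficulty is that a block of length $B$ can be audited only to squared accuracy $1/B$. Summing these errors over $n$ steps would require $B\ge n$, and would give $T^{3/4}$ when $\alpha=\frac12$. The heavy-tailed delays keep the run uncertain about its own position in time. The undetectable errors then cancel, and the squared bias per step drops to about $1/B^2$. Random time scales are used for a different purpose in selective prediction \citep{dru13,qv19}.

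\subsection{A trade-off for adaptive adversaries}\label{sec:trade}

An adaptive adversary sees which actions are audited and can make them look normal. Against it, we run Algorithm~\ref{alg:first} on a random fraction of the rounds and use it as the test. This uses importance weighting in the manner of \citet{corral17} and \citet{dwz23}.

\begin{algorithm}[t]
\caption{Trade-off against adaptive adversaries}\label{alg:trade}
\textbf{Input}: $\cF$, $\cS$, $n$. Set $\theta=\min\{1,nr_n/T\}$ and $Z_0=0$.\\
\textbf{For} $t=1,\dots,T$:
\begin{enumerate}
\item Draw $\xi_t\sim\Ber(\theta)$. Advance Algorithm~\ref{alg:first} by one step if $\xi_t=1$, and $\cS_T$ otherwise.
\item Set $Z_t=Z_{t-1}+y_t(1-\xi_t/\theta)$. If $Z_t>8T\eps_n\log T$, run a fresh copy of Algorithm~\ref{alg:first} for all remaining rounds.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:trade}
Let $\cS$ be a $(C,\alpha)$-stochastic algorithm and let $n\in[2,T]$ be a power of two. Algorithm~\ref{alg:trade} has regret $O(R_T(f)+r_n^2\log^2T)$ on every $f\in\cF$, and regret $O((T\eps_n+r_n^2)\log^2T)$ against every adaptive adversary.
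\end{theorem}

The proof is in Appendix~\ref{app:trade}. For $C=\tO(1)$ and $s\in[\alpha,\beta]$, choosing $n$ of order $T^{s/(2\alpha)}$ gives the last row of Table~\ref{tab:summary}.

\section{Case Study:~~A Class on Which the Reductions Are Tight}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $\alpha\in[\frac12,1)$ there are a convex class $\cF_\alpha$ on a countable action set and an instance $f_0\in\cF_\alpha$ such that the following hold for all $T$.
\begin{enumerate}
\item[(a)] The minimax stochastic regret is $\Omega(T^\alpha)$ and $O(T^\alpha\log^3T)$.
\item[(b)] Every algorithm has regret $\Omega\big(T^{\frac{2\alpha}{1+\alpha}}\big)$ against some oblivious adversary.
\item[(c)] Every algorithm with regret $Q$ on $f_0$ has regret $\Omega\big(T(1+Q)^{-\frac{1-\alpha}{2\alpha}}\big)$ against some adaptive adversary.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together with Theorem~\ref{thm:first}, it gives the following impossibility result.

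\begin{corollary}
On $\cF_{1/2}$, the minimax regret is $\widetilde\Theta(\sqrt T)$ in the stochastic regime and $\widetilde\Theta(T^{2/3})$ against either kind of adversary. Every algorithm with stochastic regret $\tO(\sqrt T)$ has regret $\widetilde\Omega(T^{3/4})$ against some adaptive adversary. Every algorithm with regret $\tO(T^{2/3})$ against adaptive adversaries has stochastic regret $\widetilde\Omega(T^{2/3})$.
\end{corollary}

\paragraph{The construction}
There is a \emph{safe} action $x_0$ whose loss is always $\frac12$. For each $L\in\{2,4,8,\dots\}$ there are two \emph{gadgets}, of types I and II, with parameters
\[
\epsilon=\frac{L^{\alpha-1}}{64},\qquad \delta=\frac{L^{-1/2}}{64}\le\epsilon,\qquad D=\lceil L^\alpha\rceil\in[2,L],\qquad M=2^m=16L^3 .
\]
We put $N=1$ for type I and $N=DL$ for type II. A \emph{secret} is a matrix $z\in\cZ=\{\pm1\}^{D\times m}$ with rows $z_1,\dots,z_D$. Each gadget has its own actions:
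\begin{itemize}
\item \emph{needles} $\mathsf n(v)$ for $v\in\cZ$, with default loss $\frac34$;
\item \emph{strong probes} $\mathsf s(v,r,i)$ for $v\in\cZ$, $r\in[D]$, $i\in[m]$, with default loss $\frac34$;
\item \emph{weak probes} $\mathsf w(i,b)$ for $i\in[m]$, $b\in[N]$, with default loss $\frac12+\epsilon$.
\end{itemize}
The function $f_0$ gives every action its default loss. A \emph{pure function} is specified by a gadget, a secret $z$ and a state. It differs from $f_0$ only within that gadget, in three ways. The needle $\mathsf n(z)$ has loss $\frac12-\epsilon$. Each \emph{unlocked} strong probe $\mathsf s(v,r,i)$ has loss $\frac34+\frac14z_{r,i}$. The loss of each weak probe is shifted by $\delta$ times a \emph{signal}. The two types are as follows.
\begin{itemize}
\item \textbf{Type I.} The state is $j\in[D]$. The probe $\mathsf s(v,r,i)$ is unlocked if $r<j$ or $v_j=z_j$. The signal of $\mathsf w(i,1)$ is $z_{j,i}$.
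\item \textbf{Type II.} The state is a set $E\subseteq[N]$ with $|E|\le N/8$. The probe $\mathsf s(v,r,i)$ is unlocked if $v_1=z_1$. The signal of $\mathsf w(i,b)$ is $\sigma_z(i,b)\,\ind\{z_{1,i}=1,\ b\notin E\}$. The signs $\sigma_z(i,b)\in\{\pm1\}$ are fixed in Lemma~\ref{lem:typeII}.
\end{itemize}
The class $\cF_\alpha$ consists of all finite convex combinations of $f_0$ and pure functions.

\paragraph{Ideas of the construction}
As in \citet{aks11}, some actions encode the identity of the best one. A stochastic learner spends about $L$ cheap rounds reading a short key from the weak probes. It then uses the key to read the secret from the strong probes. Each stage costs regret about $\epsilon L\approx D$.

In type I, the adversary changes the key every $L$ rounds, before it can be learned. It can do so $D$ times. Mixtures of states must nevertheless remain easy, because the class is convex. For this reason each state discloses all \emph{earlier} keys, which helps against a mixture but not against the ordered sequence. This use of order resembles the online lower bound for thresholds \citep{lit88}.

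In type II, the signs of the weak signals are unknown, so the stochastic learner finds the key by repeating the same probe. The adaptive adversary erases each probe after its first use. Detecting it then requires about $DL$ probes.

For $\alpha=\frac12$, keeping only the type I gadget used at horizon $T$ gives a finite problem with $\log|\cX|=\tO(T^{1/3})$. Its adversarial regret exceeds its stochastic regret by a factor $\widetilde\Omega(\sqrt{\log|\cX|})$. Thus the gap involving $\log|\cX|$ in \citet{frss22} cannot be closed by lower bounds that use i.i.d.\ adversaries.

\section{Conclusion}

We determined the optimal adversarial exponent implied by a stochastic regret bound $T^\alpha$, $\alpha\ge\frac12$, on a convex class. Against oblivious adversaries it can be attained while preserving the stochastic guarantee on every instance, up to polylogarithmic factors. Against adaptive adversaries it cannot, and we determined the trade-off.

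Several limitations remain. The first reduction is not computationally efficient. We did not optimize logarithmic factors, so we do not recover the $\log T$ rates of \citet{dwz23} in their settings, and we do not treat corruptions. Our exponents are optimal in the worst case over classes. For a particular class, Theorem~\ref{thm:second} matches the oblivious minimax rate whenever that rate is at least $T^{(1+2\alpha)/3}$. We do not know whether best of both worlds against oblivious adversaries is always possible below this threshold.

\appendix

\section{Change of Measure}\label{app:tools}

For distributions on a finite set, let $H^2(P,Q)=\sum_s(\sqrt{P(s)}-\sqrt{Q(s)})^2$. We use that $H$ is a metric, that $H^2$ is jointly convex, that $H^2\le\|P-Q\|_1\le2$, and that
\begin{equation}\label{eq:klh}
H^2(P,Q)\le\KL(P\|Q)\le\Big(2+\log\max_s\frac{P(s)}{Q(s)}\Big)H^2(P,Q).
\end{equation}
The upper bound \citep{bm98} follows from the scalar inequality $r\log r-r+1\le(2+\max\{0,\log r\})(\sqrt r-1)^2$. We write $\kl(u,v)$ for the divergence between Bernoulli distributions.

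We use two forms of the Chernoff bound for a sum $X$ of independent variables:
\begin{align}
\PP\big(|\sqrt X-\sqrt{\E X}|\ge x\big)&\le2e^{-x^2}&&\text{if the terms are Bernoulli,}\label{eq:ch1}\\
\PP(X\ge x)&\le2^{-x/b}&&\text{if the terms lie in $[0,b]$ and $x\ge6\E X$.}\label{eq:ch2}
\end{align}

\begin{lemma}\label{lem:transfer}
Feed $\cS_n$ with arbitrary random bits $o_1,\dots,o_n$, and let $a_1,\dots,a_n$ be its actions. Let $(\cH_i)$ be a filtration such that the seed and $o_1,\dots,o_{i-1}$ are $\cH_i$-measurable. Put $u_i=\E[o_i\mid\cH_i]$ and $\bar o=\frac1n\sum_io_i$. Then, for every $f\in\cF$,
\[
\PP\Big(\sum_{i=1}^nh^2(u_i,f(a_i))\le\frac1{65}\ \text{ and }\ \bar o>f^\star+120\eps_n\Big)\le\frac18 .
\]
\end{lemma}

\begin{proof}
Let $\PP_f$ be the law of a run on the stochastic instance $f$, and let $\cE=\{\bar o>f^\star+120\eps_n\}$. Separating regret from noise gives $\E_f|\bar o-f^\star|\le\eps_n+\frac1{2\sqrt n}\le\frac32\eps_n$. Hence $\PP_f(\cE)\le\frac1{80}$.

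Write $h_i=h(u_i,f(a_i))$. Let $\Lambda_i$ be the probability of $o_i$ under $\Ber(f(a_i))$ divided by its probability under $\Ber(u_i)$. Then
\[
\E[\Lambda_i\mid\cH_i]\le1,\qquad \E[\sqrt{\Lambda_i}\mid\cH_i]=1-h_i^2/2,\qquad \E\Big[\ind\{\cE\}\prod_{i\le n}\Lambda_i\Big]\le\PP_f(\cE).
\]
The last inequality follows by fixing a bit sequence and conditioning on $\cH_n,\dots,\cH_1$ in turn.

Let $\tau$ be the largest $i\in\{0,\dots,n\}$ with $h_1^2+\dots+h_i^2\le\frac1{65}$, and let $Z=\prod_{i\le\tau}\sqrt{\Lambda_i}/(1-h_i^2/2)$. Since $\{i\le\tau\}\in\cH_i$, we have $\E Z=1$. Since $\prod_{i\le\tau}(1-h_i^2/2)^2\ge\frac{64}{65}$, we have $\E Z^2\le\frac{65}{64}$. Chebyshev's inequality gives $\PP(Z<\frac12)\le\frac1{16}$. If $\tau=n$ and $Z\ge\frac12$, then $\prod_i\Lambda_i\ge\frac15$. Thus $\PP(\tau=n,\ \cE)\le\frac1{16}+5\PP_f(\cE)\le\frac18$.
\end{proof}

\section{Analysis for the First Reduction (Algorithm~\ref{alg:first} / Theorem~\ref{thm:first})}\label{app:first}

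\begin{proof}[Proof of Lemma~\ref{lem:prior}]
For $\mu\in\{\frac1n,\dots,\frac{n-1}n\}$, define $p_n^\mu$ by feeding $\cS_n$ with i.i.d.\ $\Ber(\mu)$ bits. The constant function $\mu$ need not belong to $\cF$. Let $q_1$ be the average of these $n-1$ distributions and the uniform distribution on $\cX_0$.

For $u\ge\mu$, convexity gives $\kl(u,\mu)\le(u-\mu)\frac{\log(1/\mu)}{1-\mu}$. The fraction decreases in $\mu$, so it is at most $2\log n$. The case $u<\mu$ is symmetric. Therefore $\kl(u,\mu)\le2|u-\mu|\log n$ for all $u\in[0,1]$.

Given $f$, choose $\mu$ with $|\mu-f^\star|\le1/n$. Data processing and the chain rule give
\[
\KL(p_n^f\|p_n^\mu)\le\E_f\Big[\sum_{i=1}^n\kl(f(a_i),\mu)\Big]\le2(R_n(f)+1)\log n .
\]
Since $q_1\ge p_n^\mu/n$ and $r_n\ge1$, we obtain $\KL(p_n^f\|q_1)\le(2r_n+3)\log n\le5r_n\log n$.
\end{proof}

\begin{lemma}\label{lem:dec}
Let $\ell=1+\log_2n$ and $\gamma=242\cdot104\,\ell\,r_n$. For each $g\in\cF$ there is a distribution $p$ on $\cX_0$ such that, for all $f\in\cF$,
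\[
\inner{p,g}-f^\star\le123\,\eps_n+\gamma\,\E_{a\sim p}\big[h^2(f(a),g(a))\big].
\]
\end{lemma}

\begin{proof}
For each $m\in\{1,2,4,\dots,n\}$, give $p_m^g$ the weight $\eps_n/(\ell\eps_m)\le1/\ell$. Give the remaining weight to $p_n^g$, and let $p$ be the resulting mixture. Then $\inner{p,g}-g^\star\le2\eps_n$. It suffices to show that $\Delta:=g^\star-f^\star\le\gamma\E_p[h^2]$ whenever $\Delta>121\eps_n$.

Let $m$ be the least power of two with $121\eps_m<\Delta$. Since $\eps_1\ge1$, we have $2\le m\le n$ and $\Delta\le121\eps_{m/2}\le242\eps_m$. Run $\cS_m$ on $g$. By Chebyshev's inequality, with probability at least $\frac34$,
\[
\bar o\ge g^\star-m^{-1/2}>f^\star+120\eps_m .
\]
By Lemma~\ref{lem:transfer}, $\sum_ih^2(g(a_i),f(a_i))>\frac1{65}$ with probability at least $\frac58$. Thus $m\,\E_{p_m^g}[h^2]\ge\frac1{104}$. Since $\alpha\ge\frac12$, we have $m\eps_m^2\le n\eps_n^2$. Consequently
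\[
\E_p[h^2]\ge\frac{\eps_n\eps_m}{104\,\ell\,m\eps_m^2}\ge\frac{\eps_m}{104\,\ell\,r_n}\ge\frac\Delta\gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Take $\gamma$ from Lemma~\ref{lem:dec}, and define $\kappa\in(0,1)$ by $-\gamma\log(1-\kappa)=\eps_n$. Restrict $q'$ to satisfy $q'\ge\kappa q$, and write $w(a,y,x)=p(a)q'(x\mid a,y)$. The admissible pairs $(p,w)$ form a compact polytope. Consider
\[
\Psi(p,w;x,f)=\inner{p,f}-f(x)+\gamma\sum_a\E_{y\sim\Ber(f(a))}\Big[p(a)\log\frac{p(a)q(x)}{w(a,y,x)}\Big],
\]
where terms with $p(a)=0$ vanish. This function is convex in $(p,w)$. It is also continuous, because the logarithms are bounded.

Let $(X,F)$ have a finitely supported law $\nu$ on $\cX_0\times\cF$. The expectation $\E_\nu\Psi$ is affine in the finitely many numbers $\nu(X=x)$ and $\E_\nu[\ind\{X=x\}F(a)]$, which range over a convex set. Sion's minimax theorem gives $\min_{p,w}\sup_\nu\E_\nu\Psi=\sup_\nu\min_{p,w}\E_\nu\Psi$. It therefore suffices to achieve $\E_\nu\Psi\le124\eps_n$ for each fixed $\nu$.

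Put $g=\E F$ and $f^x=\E[F\mid X=x]$. These belong to $\cF$ by convexity. Take $p$ from Lemma~\ref{lem:dec} for $g$. Draw $a\sim p$ independently of $(X,F)$, and draw $y\sim\Ber(F(a))$. Set $q'(\cdot\mid a,y)=(1-\kappa)\PP(X=\cdot\mid a,y)+\kappa q$, and $q'=q$ for pairs $(a,y)$ of probability zero. The divergence of the law of $X$ from $q$ is nonnegative, so
\[
\E\log\frac{q'(X\mid a,y)}{q(X)}\ge\log(1-\kappa)+\E\,\kl(f^X(a),g(a))\ge-\frac{\eps_n}\gamma+\E\,h^2(f^X(a),g(a)).
\]
Moreover, $\E[\inner{p,F}-F(X)]\le\E[\inner{p,g}-(f^X)^\star]$. Applying Lemma~\ref{lem:dec} to each $f^x$ gives $\E_\nu\Psi\le124\eps_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Fix an adaptive adversary and a horizon $T'\le T$. There are finitely many possible histories, so $\bar f=\frac1{T'}\E\sum_{t\le T'}f_t$ belongs to $\cF$. Let $\rho=p_n^{\bar f}$ and $\Phi(q)=\KL(\rho\|q)$. The distribution $\rho$ is deterministic, and for every $x\in\cX$,
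\begin{equation}\label{eq:comp}
\E\sum_{t\le T'}\big(\inner{\rho,f_t}-f_t(x)\big)=T'\big(\inner{\rho,\bar f}-\bar f(x)\big)\le T'\eps_n .
\end{equation}
Let $\E_t$ denote expectation given the past. Averaging Lemma~\ref{lem:step} over $x\sim\rho$ gives
\begin{equation}\label{eq:pot}
\inner{p_t-\rho,f_t}\le124\eps_n+\gamma\,\E_t[\Phi(q_t)-\Phi(q_{t+1})].
\end{equation}
By Lemma~\ref{lem:prior}, $\gamma\Phi(q_1)\le G:=5\gamma r_n\log n=O(r_n^2\log^2n)$. Since $\Phi\ge0$, summing over $t$ bounds the regret by $125T'\eps_n+G$.

Finally, round $(T/C)^{1/(1+\alpha)}$ down to a power of two to obtain $n$. If this number is below $2$, then $C>T/4$ and the claimed bound is trivial.
\end{proof}

\section{Analysis for the Second Reduction}\label{app:second}

\subsection{Delayed runs (Lemma~\ref{lem:run})}

\begin{proof}[Proof of Lemma~\ref{lem:run}]
Let $e_i$ be the contribution of step $i$ to $\Disc(g)$. It is a function of $(s_i,a_i)$. Put $\chi_i=\ind\{e_1+\dots+e_i\le\lambda^{-2}\}$, so that $\sum_i\chi_ie_i\le\lambda^{-2}$. Modify the run by drawing $o_i\sim\Ber(g(a_i))$ whenever $\chi_i=0$. This does not change the probability in the lemma.

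Let $\cH_i$ be generated by the seed, $o_1,\dots,o_{i-1}$ and $\chi_1,\dots,\chi_i$. \emph{The delays are not included.} With $u_i=\E[o_i\mid\cH_i]$, we will show that
\begin{equation}\label{eq:goal}
\E\sum_{i=1}^nh^2(u_i,g(a_i))=O(1/\lambda).
\end{equation}
For large $c_\star$, the sum then exceeds $\frac1{65}$ with probability at most $\frac18$, and Lemma~\ref{lem:transfer} completes the proof.

Let $\pi_i$ be the law of $s_i$ given $\cH_i$, and let $\pi_i^W(s)=\pi_i(s-W)$. Define $\zeta_{i,W}=H^2(\pi_i,\pi_i^W)$.

\medskip\noindent\textbf{Step 1: the law of the time is nearly shift invariant.}
Write $\Ent$ for Shannon entropy and $\MI$ for mutual information. Since $W_i$ is independent of $(\cH_i,s_i,o_i)$,
\begin{align*}
\Ent(s_{i+1}\mid\cH_i)-\Ent(s_i\mid\cH_i)&=\MI(W_i;s_{i+1}\mid\cH_i),\\
\Ent(s_{i+1}\mid\cH_i)-\Ent(s_{i+1}\mid\cH_{i+1})&\le\MI(s_i;o_i\mid\cH_i)+\Ent(\chi_{i+1}\mid\chi_1,\dots,\chi_i).
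\end{align*}
The variable $s_{n+1}$ takes at most $1+nB$ values, and the monotone sequence $(\chi_i)$ takes at most $n+1$ values. The sum of their entropies is at most $\lambda$. Telescoping gives
\begin{equation}\label{eq:tele}
\sum_{i=1}^n\MI(W_i;s_{i+1}\mid\cH_i)\le\lambda+\sum_{i=1}^n\MI(s_i;o_i\mid\cH_i).
\end{equation}

Let $v'_i$ be the point of $[\frac1T,1-\frac1T]$ nearest to $g(a_i)$. By \eqref{eq:klh} and the triangle inequality, $\kl(u,v_i')\le\lambda\big(h^2(u,g(a_i))+\frac1T\big)$ for all $u$. Mutual information is at most the average divergence from any reference law. Also, given $\cH_i$ with $\chi_i=0$, the bit $o_i$ is independent of $s_i$. Hence
\[
\MI(s_i;o_i\mid\cH_i)\le\E\big[\chi_i\,\kl\big(f_{[s_i,s_i+B)}(a_i),v_i'\big)\big]\le\lambda\Big(\frac{16\lambda^3}B+\E[\chi_ie_i]+\frac1T\Big).
\]
The right side of \eqref{eq:tele} is therefore at most $3\lambda+16\lambda^4n/B\le17B/\lambda^5$.

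For a lower bound, let $\bar\pi_i$ be the law of $s_i+W_i$ given $\cH_i$. Note that $\PP(W_i=0)\ge\frac12\ge\sum_{W\in\cW}\frac B{4W}$. Using $\KL\ge H^2$ and then the triangle inequality,
\[
\MI(W_i;s_{i+1}\mid\cH_i)\ge\sum_{W\in\cW}\frac B{4W}\,\E\big[H^2(\pi_i^W,\bar\pi_i)+H^2(\pi_i,\bar\pi_i)\big]\ge\frac B8\sum_{W\in\cW}\frac{\E\,\zeta_{i,W}}W .
\]
Combining the two bounds gives
\begin{equation}\label{eq:shift}
\sum_{i=1}^n\sum_{W\in\cW}\frac{\E\,\zeta_{i,W}}W\le\frac{136}{\lambda^5}.
\end{equation}

\medskip\noindent\textbf{Step 2: shift invariance controls the bias.}
Condition on $\cH_i$. If $\chi_i=0$, then $u_i=g(a_i)$, so assume $\chi_i=1$. Write
\[
v=g(a_i),\qquad \pi=\pi_i,\qquad \psi_W(s)=f_{[s,s+W)}(a_i),\qquad m_W=\sum_s\pi(s)\psi_W(s).
\]
Then $u_i=m_B$. Fix $W\in\cW$ with $W<B^2$, and put $\pi'=\pi_i^W$. From $\psi_{2W}(s)=\frac12(\psi_W(s)+\psi_W(s+W))$ we obtain
\[
m_{2W}=\frac12\sum_s(\pi+\pi')\psi_W,\qquad m_W-m_{2W}=\frac12\sum_s(\pi-\pi')(\psi_W-v).
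\]
Define, with the convention $0/0=0$,
\[
\rho_W=\sum_s\frac{(\pi-\pi')^2}{\pi+\pi'}\,h^2(\psi_W,v).
\]
Factor $\psi_W-v=(\sqrt{\psi_W}-\sqrt v)(\sqrt{\psi_W}+\sqrt v)$. The Cauchy--Schwarz inequality gives
\[
(m_W-m_{2W})^2\le\frac{\rho_W}4\sum_s(\pi+\pi')(\sqrt{\psi_W}+\sqrt v)^2\le\rho_W\,(m_{2W}+v).
\]
It follows that $|\sqrt{m_W+v}-\sqrt{m_{2W}+v}|\le\sqrt{\rho_W}$. For all $u\ge0$ we also have
\[
\tfrac13|\sqrt u-\sqrt v|\le|\sqrt{u+v}-\sqrt{2v}|\le|\sqrt u-\sqrt v|.
\]
Telescoping over $W$ therefore gives
\[
|\sqrt{u_i}-\sqrt v|\le3\Big(\sum_{W<B^2}\sqrt{\rho_W}+h(m_{B^2},v)\Big).
\]
Replacing $\psi_W$ and $v$ by $1-\psi_W$ and $1-v$ gives the same bound for $|\sqrt{1-u_i}-\sqrt{1-v}|$. Since $18|\cW|\le\lambda$,
\begin{equation}\label{eq:bias}
h^2(u_i,v)\le\lambda\Big(\sum_{W<B^2}\rho_W+h^2(m_{B^2},v)\Big).
\end{equation}

Split the sum defining $\rho_W$ according to whether $h^2(\psi_W(s),v)\le16\lambda^3/W$. The terms that satisfy this condition contribute at most $32\lambda^3\zeta_{i,W}/W$, because $\frac{(\pi-\pi')^2}{\pi+\pi'}\le2(\sqrt\pi-\sqrt{\pi'})^2$. For the other terms, use $\frac{(\pi-\pi')^2}{\pi+\pi'}\le\pi+\pi'$. Their sum is at most the conditional expectation of the part of $e_i$ that comes from the two windows of length $W$. Likewise, by convexity, $h^2(m_{B^2},v)$ is at most $16\lambda^3/B^2$ plus the conditional expectation of the part of $e_i$ that comes from $[s_i,s_i+B^2)$. Thus \eqref{eq:bias} yields
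\[
h^2(u_i,g(a_i))\le\lambda\Big(32\lambda^3\sum_{W\in\cW}\frac{\zeta_{i,W}}W+\frac{16\lambda^3}{B^2}+\E[\chi_ie_i\mid\cH_i]\Big).
\]
Sum over $i$, take expectations and use \eqref{eq:shift}. The result is at most $\lambda(32\cdot136\,\lambda^{-2}+16\lambda^{-6}+\lambda^{-2})$, which proves \eqref{eq:goal}.
\end{proof}

\subsection{Regret bounds (Algorithm~\ref{alg:second} / Theorem~\ref{thm:second})}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Note that $t_0=64\lambda^{21}=O(T^{2/3})$. If $T<t_0$, the algorithm just runs $\cS_T$ and both claims hold. Assume $T\ge t_0$, and fix an oblivious sequence, which may be constant.

Call an event \emph{negligible} if it has probability $O(1/T)$. Such an event contributes $O(1)$ to the regret. Every union bound below involves $T^{O(1)}$ events of probability $e^{-\Omega(\lambda)}$, and so gives a negligible event when $c_\star$ is large.

\medskip\noindent\textbf{Feasibility.}
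The total delay of a run has mean at most $nB\lambda=B^3/\lambda^8$, and each delay is at most $B^2$. By \eqref{eq:ch2}, it is below $B^3/(4\lambda)$ except with probability $2^{-B/(4\lambda)}$. Since $nB+2B^2\le B^3/(2\lambda)$, all windows of the run then lie in its slot, which has length $B^3/\lambda$.

Condition on such delays for all runs, and fix a round. At most one sampling request is active, with rate $\lambda/B$. A step has at most $\lambda^2$ kinds of audit, indexed by the window and the precision. For a kind with window length $W$, at most $W/B$ steps have their window covering the round. Each of these contributes expected rate at most $2\lambda^4/W$. Near requests therefore have expected total rate at most $2\lambda^6/B$. Far requests come from at most two epochs, and each epoch contributes at most $\lambda\cdot n\cdot\lambda^2\cdot2\lambda^4/B^3\le2/B$ in expectation.

Since $B\ge\lambda^7$ in every epoch, the expected total rate is at most $3/\lambda$. Each individual rate is at most $2/\lambda^2$. By \eqref{eq:ch2}, infeasibility is negligible.

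\medskip\noindent\textbf{The runs and the estimates.}
For the analysis, let the loop continue until round $T$ regardless of the tests. A sampling request is never served with probability at most $e^{-\lambda}$. In that case, draw $o_i$ as in Definition~\ref{def:run}; this changes the process only on a negligible event. Otherwise, the chosen round is uniform in its block by symmetry. So $o_i$ has exactly the law of Definition~\ref{def:run}, given the schedule and the history before its block. For an infeasible schedule, generate the runs from that definition as auxiliary variables. The runs are now independent delayed runs, and they are independent of the audit coins.

Consider a request $(a,J,\theta)$ of an audit of precision $k$, and a prefix $J'$ used in (T1). We have $\theta|J'|\ge2\lambda k$. Given a feasible schedule and the history before $J$, each of $N_0$ and $N_1$ is a sum of independent Bernoulli variables. By \eqref{eq:ch1} with $x=\sqrt\lambda$, outside a negligible event,
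\begin{equation}\label{eq:acc}
\text{every estimate used in (T1) is within $1/\sqrt k$ of $\phi(f_{J'}(a))$.}
\end{equation}

Let $\tau$ be the first round in which a test fires, or $T$ if there is none. Let $n_j=4^j/\lambda^9$ be the length of a run in epoch $j$.

\medskip\noindent\textbf{Oblivious regime.}
We claim that, outside a negligible event, for every $t\in[t_0,T]$,
\begin{equation}\label{eq:cert}
\text{(T1) does not fire at $t$}\quad\Longrightarrow\quad\mu_{j(t)}\le\big(f_{I_{j(t)}(t)}\big)^\star+120\,\eps_{n_{j(t)}}.
\end{equation}
Fix $t$, and put $j=j(t)$ and $g=f_{I_j(t)}$. The function $g\in\cF$ is deterministic. By Lemma~\ref{lem:run}, except with probability $4^{-\lambda}$, some run of epoch $j$ has $\bar o\le g^\star+120\eps_{n_j}$ or $\Disc(g)>\lambda^{-2}$. The first case gives the conclusion of \eqref{eq:cert}.

In the second case, consider a nonzero term $d=d_{i,J}$ of the discrepancy. Let $k$ be the least power of two with $d>16/k$. Then $k\le|J|/\lambda^3$, and $d\le32/k$ because $d\le2$ forces $k>1$. If this audit is launched, its two targets are $\sqrt d>4/\sqrt k$ apart, so (T1) fires under \eqref{eq:acc}. It is launched with probability at least $\min\{1,\lambda^3d/32\}$. The coins are independent of each other and of the run. The probability that no such audit is launched is thus at most $\exp(-\lambda^3\Disc(g)/32)\le e^{-\lambda/32}$. This proves the claim.

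Now take $t=\tau-1$ and suppose that $t\ge t_0$. No test has fired up to round $t$. Applying \eqref{eq:cert} at the right endpoint of each $I_j(t)$ gives, for every $x\in\cX$,
\[
\sum_j|I_j(t)|\mu_j\le\sum_{s\le t}f_s(x)+120\sum_{j\le j(t)}8^{j+3}\,C\Big(\frac{4^j}{\lambda^9}\Big)^{\alpha-1}\le\sum_{s\le t}f_s(x)+O\big(C\lambda^5T^{\frac{1+2\alpha}3}\big).
\]
Since (T2) does not fire at $t$, and $\frac{1+2\alpha}3\ge\frac23$, it follows that
\[
\sum_{s\le\tau}\big(y_s-f_s(x)\big)\le U+O\big(C\lambda^6T^{\frac{1+2\alpha}3}\big).
\]
This bound is trivial if $\tau\le t_0$. By optional stopping, we may replace $y_s$ by $f_s(A_s)$ in expectation. Given $\tau$, the remaining sequence is fixed, so $\cA$ adds regret at most $U$.

\medskip\noindent\textbf{Stochastic regime.}
Let $Y=\sum_{t\le\tau}(f(A_t)-f^\star)$. Its terms are nonnegative. The main copy of $\cS_T$ executes a prefix of an ordinary run, so it contributes at most $R_T(f)$ to $\E Y$.

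Each delayed run is now an ordinary run on $f$, whose actions are independent of the schedule. Given $a_i$, the requests of step $i$ play it at most
\[
\lambda+\lambda^2\max_k\frac{\lambda^3}k\,(2\lambda k+8^3\cdot2\lambda k)=O(\lambda^6)
\]
times in expectation. There are at most $\lambda^2$ runs. Hence $\E Y=O(1+\lambda^8\max_{n\le T}R_n(f))$.

Under \eqref{eq:acc}, (T1) never fires. By Azuma's inequality, outside a negligible event, for all $j$ and $t$,
\[
\mu_j\ge f^\star-\sqrt{\lambda/n_j}=f^\star-\lambda^52^{-j},\qquad\sum_{s\le t}y_s\le\sum_{s\le t}f(A_s)+\sqrt{\lambda T}.
\]
Moreover, $\sum_j|I_j(t)|2^{-j}=O(T^{2/3})$, and the intervals $I_j(t)$ cover all but at most $t_0$ of the first $t$ rounds. So, outside negligible events, (T2) fires at $\tau$ only if $Y>U$. The expected regret after $\tau$ is therefore at most $U\,\PP(Y>U)+O(1)\le\E Y+O(1)$.
\end{proof}

\section{Analysis for the Adaptive Trade-off (Algorithm~\ref{alg:trade} / Theorem~\ref{thm:trade})}\label{app:trade}

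\begin{proof}[Proof of Theorem~\ref{thm:trade}]
Put $V=T\eps_n\ge1$. Let $\tau$ be the round of the switch, or $T$ if there is none. Define $\bar f$, $\rho$, $\Phi$ and $G$ as in the proof of Theorem~\ref{thm:first}, for the interaction of Algorithm~\ref{alg:trade} with the environment. For $t\le\tau$, let $p_t$ be the distribution that Algorithm~\ref{alg:first} would play in round $t$.

Its state is updated with probability $\theta$, so \eqref{eq:pot} holds with $\gamma/\theta$ in place of $\gamma$. Therefore
\begin{equation}\label{eq:sub}
\E\sum_{t\le\tau}\inner{p_t-\rho,f_t}\le124V+G/\theta .
\end{equation}
Also, $Z_t-Z_{t-1}\le1$ and $\E_t[Z_t-Z_{t-1}]=\E_tf_t(A_t)-\inner{p_t,f_t}$.

\medskip\noindent\textbf{Adaptive regime.}
By optional stopping,
\[
\E\sum_{t\le\tau}\big(f_t(A_t)-\inner{p_t,f_t}\big)=\E Z_\tau\le8V\log T+1 .
\]
By \eqref{eq:pot}, the rounds after $\tau$ add at most $124V+G$ to the regret against $\rho$. Together with \eqref{eq:sub} and \eqref{eq:comp}, this bounds the regret by $O(V\log T+G/\theta)$. Finally, $G/\theta\le G+GT/(nr_n)=O((r_n^2+V)\log^2T)$.

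\medskip\noindent\textbf{Stochastic regime.}
Let $Y=\sum_{t\le\tau}(\E_tf(A_t)-f^\star)$. The rounds of $\cS_T$ contribute at most $R_T(f)$ to $\E Y$. By \eqref{eq:sub} and $\inner{\rho,f}\le f^\star+\eps_n$, the other rounds contribute at most $\theta(125V+G/\theta)\le125r_n^2+G$.

If $\theta=1$, there is no switch. Otherwise, let $M_t$ be the martingale part of $Z_t$, stopped at $\tau$. Since $\inner{p_t,f}\ge f^\star$, we have $Z_\tau\le Y+M_\tau$. The increments of $M$ are at most $2$. Their conditional variances sum to at most $T/\theta=T^2/(nr_n)\le V^2$. Freedman's inequality gives
\[
\PP(M_\tau\ge x)\le\exp\Big(-\frac{x^2}{2V^2+4x/3}\Big),
\]
which is at most $1/T$ for $x=4V\log T$. Outside this event, a switch requires $Y>4V\log T$. After a switch, the regret is at most $\min\{T,125V+G\}$. By Markov's inequality, the total regret is $O(\E Y+G)$, as claimed.
\end{proof}

\section{Analysis for the Hard Class (Theorem~\ref{thm:lower})}\label{app:lower}

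Under a pure function with secret $z$, the needle $\mathsf n(z)$ has loss $\frac12-\epsilon$, and every other action has loss at least $\frac12$.

\subsection{The stochastic algorithm}

\begin{lemma}\label{lem:sto}
There is an algorithm with regret $O(T^\alpha\log^3T)$ on every $f\in\cF_\alpha$.
\end{lemma}

\begin{proof}
Fix a representation of $f$ as a convex combination. The \emph{weight} of a secret in a gadget is the total weight of the corresponding pure functions. Call the secret \emph{dominant} if its weight is at least $\frac{15}{16}$. The needle of a secret of weight $w$ has loss $\frac34-w(\frac14+\epsilon)$. Since $\epsilon\le\frac1{64}$, only the needle of a dominant secret can be better than $x_0$.

For each gadget with $L\le T$, we give a routine that outputs a matrix $v\in\cZ$. If the gadget has a dominant secret $z$, then $v=z$ with probability at least $1-T^{-3}$. In all cases, the routine uses $O(L\log^3T)$ weak probes and $O(D\log^2T)$ strong probes. Assume that $z$ is dominant.

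Suppose that $\mathsf s(v,r,i)$ is unlocked in pure functions with secret $z$ of total weight at least $\frac14$. Then
\[
z_{r,i}\Big(f(\mathsf s(v,r,i))-\frac34\Big)\ge\frac14\Big(\frac14-\frac1{16}\Big),
\]
so $O(\log T)$ plays of this probe reveal $z_{r,i}$.

\emph{Type I.} For each $i$, play $\mathsf w(i,1)$ for $O(L\log T)$ rounds. Let $u_i$ be the sign of its empirical deviation from the default. If some state $j$ of $z$ has weight at least $\frac23$, the true deviation has sign $z_{j,i}$ and size at least $\delta/3$. In that case $u=z_j$ with high probability.

Initialize every row of $v$ to $u$. For $r=1,\dots,D$, read row $r$ using the probes $\mathsf s(v,r,\cdot)$, and then overwrite $v_r$ with the result. Suppose inductively that $v_j=z_j$ for all $j<r$. These probes are then unlocked in every state $j\ne r$ of $z$. If state $r$ has weight below $\frac23$, the unlocked weight is at least $\frac{15}{16}-\frac23\ge\frac14$. Otherwise $v_r=u=z_r$, and they are unlocked in state $r$ too. In both cases row $r$ is read correctly.

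\emph{Type II.} If $z_{1,i}=-1$, every $\mathsf w(i,b)$ deviates from its default by at most $\delta/16$. If $z_{1,i}=1$, the average over $b$ of $\sigma_z(i,b)$ times the deviation is at least $(\frac{15}{16}\cdot\frac78-\frac1{16})\delta\ge\frac34\delta$. All deviations have size at most $\delta$, so at least half of them have size at least $\delta/2$.

For each $i$, sample $O(\log T)$ uniform indices $b$, and estimate each deviation to accuracy $\delta/8$ using $O(L\log T)$ plays. Declare $z_{1,i}=1$ exactly when some estimate has size above $\delta/4$. This recovers $z_1$. Any $v$ with $v_1=z_1$ then unlocks the strong probes, which reveal $z$.

\emph{The algorithm.} Process the gadgets with $L\le T$ in increasing order of $L$, stopping if time runs out. After each routine, play $\mathsf n(v)$ for $O(\log T)$ rounds, and accept it if its empirical loss is at most $\frac9{16}$. A dominant needle has loss at most $\frac{33}{64}$, and a needle of weight at most $\frac12$ has loss at least $\frac{79}{128}$. So, with high probability, the former is accepted and the latter is rejected. Once a needle is accepted, run UCB on $\{x_0,\mathsf n(v)\}$ for the remaining rounds. If none is accepted, play $x_0$.

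All routines and tests succeed with probability $1-O(1/T)$; assume that they do. While a gadget is being processed, no earlier gadget has a dominant secret. Hence $f^\star\ge\frac12-\epsilon$ for the current $\epsilon$, and each weak probe costs at most $3\epsilon$. The gadget costs $O((\epsilon L+D)\log^3T)=O(L^\alpha\log^3T)$, and these costs sum to $O(T^\alpha\log^3T)$.

An accepted secret has weight above $\frac12$, so no other secret is dominant. The pair $\{x_0,\mathsf n(v)\}$ then contains an optimal action, and UCB adds $O(\sqrt{T\log T})$. If nothing is accepted, any dominant secret has $L>T$, and playing $x_0$ adds at most $T^\alpha$.
\end{proof}

\subsection{The oblivious adversary}

\begin{lemma}\label{lem:typeI}
Fix a gadget of type I and let $T\le DL$. For every algorithm there is a secret $z$ such that the sequence of pure functions with secret $z$ and state $\lceil t/L\rceil$ causes regret at least $\epsilon T/2$.
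\end{lemma}

\begin{proof}
Draw $z$ uniformly. Call the rounds with state $j$ \emph{phase} $j$. A \emph{hit} in phase $j$ is a play of $\mathsf n(v)$ or $\mathsf s(v,\cdot,\cdot)$ with $v_j=z_j$. Consider the censored environment in which every needle has its default loss, and $\mathsf s(v,r,i)$ is unlocked only if $r<j$. It agrees with the true environment on every play that is not a hit. The probability of no hit is therefore the same in both.

In the censored environment, condition on $z_1,\dots,z_{j-1}$ and on the history before phase $j$. Then $z_j$ is uniform. Let $\PP_0$ be the law under which, in addition, the weak probes have their default losses during phase $j$. Under $\PP_0$, the actions of this phase are independent of $z_j$. A hit in this phase thus has probability at most $L/M$.

Since $(\frac12+\epsilon)(\frac12-\epsilon)\ge\frac15$, the likelihood ratio $\Lambda$ of the censored law with respect to $\PP_0$ satisfies $\E_0\Lambda^2\le(1+5\delta^2)^L\le2$. By the Cauchy--Schwarz inequality, a hit in phase $j$ has probability at most $\sqrt{2L/M}$ under the censored law. Any hit therefore has probability at most $D\sqrt{2L/M}\le1/\sqrt8<\frac12$.

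Without a hit, every round costs at least $\epsilon$ relative to $\mathsf n(z)$. With or without a hit, no round has negative cost. The regret averaged over $z$ is thus at least $\epsilon T/2$.
\end{proof}

\subsection{The adaptive adversary}

\begin{lemma}\label{lem:typeII}
For each gadget of type II, the signs $\sigma$ can be chosen so that the following holds for every $T$. Every algorithm with regret at most $\epsilon N/80$ on $f_0$ has regret at least $\epsilon T/2$ against some adaptive adversary.
\end{lemma}

\begin{proof}
We choose the signs by a soft-covering argument \citep{wyner75}. Let $P_z$ be the law of a table of independent bits $(Y_{i,b})_{i\in[m],b\in[N]}$ with means $\frac12+\epsilon+\delta\sigma_z(i,b)\ind\{z_{1,i}=1\}$. Let $P_0$ be the law with all means $\frac12+\epsilon$. For $\kappa\in\{\pm1\}^m$, let $\bar P_\kappa$ be the average of $P_z$ over the $M^{D-1}$ secrets with $z_1=\kappa$. Then
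\[
1+\chi^2(\bar P_\kappa\|P_0)=\E_{z,z'}\prod_{i:\,\kappa_i=1}\ \prod_{b=1}^N\Big(1+\frac{\delta^2\sigma_z(i,b)\sigma_{z'}(i,b)}{1/4-\epsilon^2}\Big),
\]
where $z$ and $z'$ are independent and uniform among these secrets. Draw all signs independently and uniformly. Terms with $z\ne z'$ have expectation $1$. Using $D\ge2$ and $m\ge7$, we get
\[
\E_\sigma\,\chi^2(\bar P_\kappa\|P_0)\le M^{-(D-1)}(1+5\delta^2)^{mN}\le2^{-mD/2}e^{5mD/4096}\le\frac1{25}.
\]
Total variation is at most $\frac12\sqrt{\chi^2}$. We can therefore fix signs for which $\E_\kappa\,\mathrm{TV}(\bar P_\kappa,P_0)\le\frac1{10}$, with $\kappa$ uniform.

Now draw $z$ uniformly. In round $t$, the adversary uses secret $z$ and state $E_t$. Here $E_t$ is the set of indices $b$ such that some $\mathsf w(\cdot,b)$ has already been played. If this set has more than $N/8$ elements, the adversary uses the empty set instead.

Call a play of $\mathsf n(v)$ or $\mathsf s(v,\cdot,\cdot)$ with $v_1=z_1$ a hit. Let $\cE$ be the event that the learner plays actions of this gadget at most $N/8$ times and makes no hit. This event depends on $z$ only through $z_1$.

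Under $f_0$, with $z$ independent of the play, every action of the gadget has gap at least $\epsilon$. By Markov's inequality, more than $N/8$ such plays occur with probability at most $\frac1{10}$. A hit among the first $\lfloor N/8\rfloor$ of them has probability at most $N/(8M)\le\frac1{10}$. So $\cE$ has probability at least $\frac45$ under $f_0$.

Consider the following experiment. When $\mathsf w(i,b)$ is played and the index $b$ has not been used before, return $Y_{i,b}$. Answer all other plays according to $f_0$. Each entry of the table is read at most once. If $Y\sim P_0$, the experiment is exactly the instance $f_0$. If $Y\sim P_z$, every transcript in $\cE$ has the same probability as it has against our adversary with secret $z$. Hence, against the adversary,
\[
\PP(\cE)\ge\frac45-\E_\kappa\,\mathrm{TV}(\bar P_\kappa,P_0)\ge\frac12 .
\]
On $\cE$, every round costs at least $\epsilon$ relative to $\mathsf n(z)$, and no round ever has negative cost. Some fixed $z$ therefore gives regret at least $\epsilon T/2$.
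\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) The upper bound is Lemma~\ref{lem:sto}. For the lower bound, apply Lemma~\ref{lem:typeI} with the least $L\ge T$. The sequence is then constant, and $\epsilon T=\Omega(T^\alpha)$.

(b) Apply Lemma~\ref{lem:typeI} with the least $L$ such that $L^{1+\alpha}\ge T$. Then $DL\ge T$, and $\epsilon T=\Omega\big(T^{1-\frac{1-\alpha}{1+\alpha}}\big)=\Omega(T^\beta)$.

(c) Take the least $L$ such that $L^{2\alpha}\ge5120(1+Q)$. Then $\epsilon N/80\ge L^{2\alpha}/5120\ge Q$, and $\epsilon=\Omega\big((1+Q)^{-\frac{1-\alpha}{2\alpha}}\big)$. Lemma~\ref{lem:typeII} gives the claim.
\end{proof}

\end{document}
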